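# Tight communication bounds for learning in dominance solvable games

Claude

*Autonomous unpublished manuscript*

## Abstract

When each player knows only her own payoffs, the communication needed to compute a solution of a game limits how quickly that solution can be learned. Conitzer and Sandholm (2004) showed that pure-strategy Nash equilibrium takes $\Theta(n^2)$ bits in $n\times n$ games. They also showed that iterated weak dominance takes $\Theta(n\log n)$ bits, provided that solvability does not depend on the elimination order.

We strengthen the first result and settle the second problem without the proviso. The quadratic bound for Nash equilibrium holds, with the same leading constant, even in games promised to be solvable by iterated weak dominance. Iterated weak dominance itself takes $\Theta(n^2\log n)$ bits if only pure strategies may dominate, and $\Theta(n^3)$ bits if mixed strategies may. These two bounds hold for randomized protocols, and for finding a solution promised to exist and be unique. We determine the complexity for every payoff size, and also give bounds for approximate equilibria and for backwards induction with ties.

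## 1. Background

Self-interested agents often meet without knowing one another's payoffs, and so must learn how to play. Whatever one agent learns about another comes from observing her actions, so a learning algorithm is also a communication protocol.

Conitzer and Sandholm (2004) used this observation to obtain lower bounds that apply to all learning algorithms. They proved that deciding whether an $n\times n$ game has a pure-strategy Nash equilibrium takes $\Theta(n^2)$ bits, and that deciding solvability by iterated strict dominance takes $\Theta(n\log n)$ bits. Their other two characterizations are restricted. The $\Theta(n\log n)$ bound for iterated weak dominance assumes that if one elimination order solves the game then all do; otherwise their protocol is nondeterministic. The $\Theta(n)$ bound for backwards induction in an $n$-node tree assumes that there are no ties.

Later work has concentrated on equilibria. Hart and Mansour (2010) proved bounds exponential in the number of players, using set disjointness in the case of pure equilibria. For approximate mixed equilibria of two-player games, Babichenko and Rubinstein (2017) proved a polynomial lower bound, which Göös and Rubinstein (2018) raised to $n^{2-o(1)}$. Potential games, which always have a pure equilibrium, require $n^{\Omega(1)}$ bits, but $O(n\log n)$ bits suffice for them (Babichenko et al., 2019; Babichenko & Rubinstein, 2020).

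Iterated dominance has been studied for its computational complexity (Gilboa et al., 1993; Conitzer & Sandholm, 2005; Brandt et al., 2010) and for particular learning algorithms (Wu et al., 2022). We know of no earlier communication lower bound for it above $\Omega(n\log n)$.

## 2. Our approach

A dominance solvable game looks easy to learn. Each elimination is checked by one player alone, and the whole sequence can be written down in $O(n\log n)$ bits. We ask what it costs to *discover* the solution, and give three answers.

1. **Nash equilibrium.** Finding a pure equilibrium takes $(1-o(1))n^2$ bits deterministically, and $\Omega(n^2)$ bits with randomization, even in solvable games with payoffs 0 and 1 (Theorem 2). The bound of Göös and Rubinstein also extends to solvable games (Theorem 3).

2. **Iterated weak dominance (the main result).** Let payoffs lie in $\{0,\dots,k\}$. Deciding solvability and finding the solution both take
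$$\Theta\big(n^2\min\{\log(k+1),\log n\}\big)\quad\text{or}\quad\Theta\big(n^2\min\{\log(k+1),n\}\big)$$
bits, for dominance by pure or by mixed strategies respectively (Theorems 4 and 5). Unlike in the results of Conitzer and Sandholm, the size of the payoffs matters. Iterated dominance can be harder than pure Nash equilibrium by a factor of $n$.

3. **Backwards induction.** With ties, the deterministic complexity is $\Theta(n\log n)$ (Theorems 6 and 7).

Suppose a learning algorithm plays a correct outcome in round $T$ with probability at least $2/3$. Simulating it finds that outcome with $2T\lceil\log n\rceil$ bits. Our bounds for finding outcomes are therefore bounds on convergence time.

Two ideas are borrowed. Reducing disjointness to pure equilibrium follows Hart and Mansour (2010). Letting the elimination order make a guess is the idea behind the NP-hardness proofs of Gilboa et al. (1993) and Conitzer and Sandholm (2005). What we add are games with only $n$ strategies per player in which the guess can inspect any one of $\Theta(n^3)$ privately held bits.

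## 3. Communication complexity

We use the standard two-party model (Kushilevitz & Nisan, 1997), in which the parties need not alternate bit by bit. Logarithms are to base 2, and $[E]$ is 1 if $E$ holds and 0 otherwise. Hidden constants are absolute, and $n$ is sufficiently large.

**Definition 1** *$D(f)$ is the deterministic communication complexity of $f$, and $N^0(f)\le D(f)$ is the nondeterministic complexity of certifying that $f=0$. $R(f)\le D(f)$ is the complexity with public coins and error probability at most $1/3$ on every input. We call protocols of the last kind* randomized.

In a search problem, both parties must learn the output. Under a promise, correctness is required only on inputs that satisfy it. By truncating the protocol, we may assume that its length bound holds on all inputs.

**Definition 2** *For $x,y\in\{0,1\}^M$, the function $\mathit{Int}_M(x,y)$ returns 1 if $x$ and $y$ have a 1 in a common position.*

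**Theorem 1 (Known)** *$N^0(\mathit{Int}_M)\ge M$. Moreover, there is a distribution $\mu$ on pairs with at most one common 1 such that every public-coin protocol for $\mathit{Int}_M$ with average error at most $1/3$ under $\mu$ uses $\Omega(M)$ bits.*

The first statement comes from the fooling set of complementary pairs. The second is the disjointness bound (Kalyanasundaram & Schnitger, 1992; Razborov, 1992) combined with the minimax principle.

## 4. Normal form games

The row player knows her $n\times n$ payoff matrix $u_r$, and the column player knows $u_c$.

**Definition 3** *In a subgame, a mixed strategy* covers *a pure strategy $s$ of the same player if it earns at least as much as $s$ against every remaining opposing strategy. It* (weakly) dominates *$s$ if it also earns strictly more against one of them.*

*An* elimination sequence *repeatedly deletes one strategy that is dominated by a mixture of its owner's other remaining strategies. If a single outcome is left, that outcome is a* solution, *and the game is* solvable. *This is the* mixed version. *In the* pure version, *all dominating strategies must be pure.*

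A game that is solvable in the pure version is solvable in the mixed version. We will need four elementary facts.

**Lemma 1** *Every elimination sequence has the following properties.*

*(a) At every stage, each strategy of the original game is covered by a mixture of remaining strategies. In the pure version, it is covered by a single remaining strategy.*

*(b) A solution is a pure Nash equilibrium of the original game.*

*(c) If at some stage a remaining strategy $s$ is covered by a mixture of other remaining strategies, then the sequence does not end in a solution that uses $s$.*

*(d) Suppose that all best responses to a strategy $o$ in the original game give their owner identical payoffs against every opposing strategy. Then none of them is deleted while $o$ remains.*

**Proof:** For (a), each strategy initially covers itself. Whenever a strategy used in the cover is deleted, substitute its dominator for it. Applying (a) to the last stage gives (b).

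For (c), we show that such a cover persists as long as $s$ remains. After a substitution, the mixture covers $s$ and is strictly better against some remaining strategy. It is therefore not concentrated on $s$, so we can remove any weight on $s$ and renormalize. No such cover can exist once $s$ is its owner's only strategy.

For (d), a mixture that dominates a best response to $o$ must consist of best responses to $o$. It is then nowhere strictly better, a contradiction. ∎

### 4.1. Nash equilibrium

A pure equilibrium can be found, if one exists, with $n^2+O(\log n)$ bits: the row player marks her best responses and the column player names the answer. We show that solvability saves only lower-order terms.

Let $x,y\in\{0,1\}^{m\times m}$, and extend both by a zero row and a zero column with index 0. Let $G=(G_r,G_c)$ be a $g\times g$ game with payoffs in $[0,1]$. Put $\ell=\lceil\log n\rceil$, and suppose that $n=m+1+3\ell+g$. Write $i_1,\dots,i_\ell$ for the binary digits of $i$.

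**Definition 4** *In the game $\Gamma(x,y,G)$, each player has* core *strategies $0,\dots,m$,* markers *$(t,\beta)$ for $1\le t\le\ell$ and $\beta\in\{0,1\}$,* guards *$1,\dots,\ell$, and her strategies from $G$, called* inner. *The payoffs $(u_r,u_c)$ are as follows.*

| | core $j$ | marker $(t',\beta')$ | guard $t'$ | inner |
|---|---|---|---|---|
| core $i$ | $x_{ij},\ y_{ij}$ | $[i_{t'}=\beta'],\ 0$ | $0,\ 1$ | $0,\ 0$ |
| marker $(t,\beta)$ | $0,\ [j_t=\beta]$ | $0,\ 0$ | $0,\ [t\ne t']$ | $0,\ 0$ |
| guard $t$ | $1,\ 0$ | $[t\ne t'],\ 0$ | $1,\ 0$ | $0,\ 1$ |
| inner | $0,\ 1$ | $0,\ 0$ | $0,\ 1$ | $(1+G_r)/2,\ G_c/2$ |

The row player's payoffs depend only on $(x,G_r)$, and the column player's only on $(y,G_c)$.

**Lemma 2** *The pure equilibria of $\Gamma(x,y,G)$ are exactly the core outcomes $(i,j)$ with $x_{ij}=y_{ij}=1$. Each of them is a solution in the pure version.*

**Proof:** The column player's best payoff against any row is 1. The best responses to an inner column are inner rows, against which that column earns at most $1/2$. So no pure equilibrium uses an inner column. Against every other column, the row player's best payoff is 1. The equilibria are thus the entries with payoffs $(1,1)$, which proves the first claim.

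Now let $x_{ij}=y_{ij}=1$, and eliminate in the following order.

1. Markers always earn 0, so they are dominated by core row $i$ or core column $j$. Delete the marker columns $(t,1-i_t)$ and the marker rows $(t,1-j_t)$ for all $t$.
2. Delete each core column $j'\ne j$ using a guard $t$ with $j'_t\ne j_t$. The only remaining marker row against which this guard earns 0 is $(t,j_t)$, and $j'$ also earns 0 there. The guard is at least as good against all other rows, and strictly better against core row 0.
3. Likewise delete each core row $i'\ne i$ using a guard $t$ with $i'_t\ne i_t$. The guard is strictly better against the guard columns.
4. Core column $j$ now dominates each guard column $t$. It earns 1 against core row $i$ and all remaining marker rows, ties against guard and inner rows, and is strictly better against $(t,j_t)$. Delete the guard columns. Core row $i$ then dominates the guard rows in the same way, so delete them too.
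5. Core column $j$ now earns 1 against every remaining row, while every other column earns at most $1/2$. Delete the other columns. All rows other than $i$ then earn 0 and can be deleted. ∎

**Theorem 2** *Consider $n\times n$ games with payoffs in $\{0,1\}$, and the pure version of solvability.*

*(i) Let $f$ be any function that returns 1 on solvable games and 0 on games with no pure equilibrium. Then $N^0(f)\ge n^2-O(n\log n)$, and $R(f)$ is $\Omega(n^2)$.*

*(ii) Finding a pure equilibrium of a game promised to be solvable takes $n^2-O(n\log n)$ bits deterministically. It takes $\Omega(n^2)$ bits with randomization, even if the pure equilibrium is also promised to be unique.*

**Proof:** Let $G$ be the $1\times1$ game with payoffs $(1,0)$. Then $m=n-O(\log n)$, and all payoffs of $\Gamma$ are 0 or 1. By Lemma 2, $f(\Gamma(x,y,G))=\mathit{Int}_{m^2}(x,y)$, so Theorem 1 gives (i).

For (ii), run the search protocol on $\Gamma(x,y,G)$. Then use two bits to check whether its output is a core outcome with $x_{ij}=y_{ij}=1$. This computes $\mathit{Int}_{m^2}$. If $x$ and $y$ have exactly one common 1, the pure equilibrium is unique. ∎

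Both existence of a pure equilibrium and solvability (in either version) are functions of the kind in (i). The theorem therefore recovers the quadratic bound of Conitzer and Sandholm, and extends it to every property lying between these two.

Settling for an approximate mixed equilibrium does not avoid the difficulty. An *$\epsilon$-equilibrium* is a pair of mixed strategies from which neither player can gain more than $\epsilon$ by deviating. Let $Q(g,\epsilon)$ be the randomized complexity of finding one in arbitrary $g\times g$ games with payoffs in $[0,1]$. Göös and Rubinstein (2018) proved that $Q(g,\epsilon)\ge g^{2-o(1)}$ for some constant $\epsilon>0$.

**Theorem 3** *For all sufficiently small $\epsilon$, a randomized protocol that finds an $\epsilon$-equilibrium in $n\times n$ games with payoffs in $[0,1]$ needs at least*
$$\min\{\Omega(n^2),\ Q(\lfloor n/2\rfloor,32\epsilon)/3-2\}$$
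*bits, even if the game is promised to be solvable in the pure version and to have a unique pure equilibrium. In particular, it needs $n^{2-o(1)}$ bits for some constant $\epsilon>0$.*

**Proof:** Take $g=\lfloor n/2\rfloor$, so that $m=\Theta(n)$. Suppose that $x$ and $y$ have no common 1, and let $(p,q)$ be an $\epsilon$-equilibrium of $\Gamma(x,y,G)$. We first claim that conditioning $p$ and $q$ on the inner strategies gives a $32\epsilon$-equilibrium of $G$.

Each player has a *safe* strategy that earns at least $1/4$ against anything: with equal probabilities, play a uniformly random guard or an inner strategy. Markers earn 0, so each player puts mass at most $4\epsilon$ on them.

The column player could move her core mass to a guard. This can hurt only against marker rows, so, summing over core outcomes,
$$\sum p_iq_jx_{ij}\le\sum p_iq_j(1-y_{ij})\le5\epsilon .$$
The core rows therefore contribute at most $9\epsilon$ to the row player's payoff. She could move their mass to her safe strategy, so that mass is at most $40\epsilon$.

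Let $p^*$ and $q^*$ be the masses of the inner rows and inner columns. Up to errors of $O(\epsilon)$:

- a guard row earns $1-q^*$;
- an inner row earns between $q^*/2$ and $q^*$;
- a core or guard column earns $p^*$;
- an inner column earns at least $1-p^*$.

Suppose that $p^*<1/4$. Then inner columns beat core and guard columns by at least $1/2-O(\epsilon)$, which forces $q^*=1-O(\epsilon)$. Inner rows then beat guard rows by at least $1/2-O(\epsilon)$, which forces $p^*=1-O(\epsilon)$, a contradiction. Hence $p^*\ge1/4$. Also $q^*\ge1/4$, since otherwise guard rows would beat inner rows by at least $1/2-O(\epsilon)$ and force $p^*=O(\epsilon)$.

A deviation that gains $\gamma$ in $G$ gains $p^*q^*\gamma/2\ge\gamma/32$ when applied to the inner mass in $\Gamma$. This proves the claim.

Now take a $c$-bit protocol as in the statement. With two more bits the players check whether its output is an $\epsilon$-equilibrium, in which case we say that it *succeeds*. By Lemma 2, it succeeds with probability at least $2/3$ whenever $x$ and $y$ have exactly one common 1. Let $\mu_0$ be the distribution $\mu$ of Theorem 1, conditioned on there being no common 1. There are two cases.

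Suppose that for some $G$ the success probability under $\mu_0$ is at most $1/3$. For this $G$, testing for success computes $\mathit{Int}_{m^2}$ with error at most $1/3$ under $\mu$. Hence $c=\Omega(n^2)$.

Otherwise, given any $G$, the players draw $(x,y)$ publicly from $\mu_0$ and run the protocol, three times independently. Some run succeeds with probability at least $1-(2/3)^3>2/3$, and the claim turns its output into a $32\epsilon$-equilibrium of $G$. Hence $Q(g,32\epsilon)\le3(c+2)$. ∎

### 4.2. Iterated dominance

We now turn to the main result. Payoffs lie in $\{0,\dots,k\}$, where $k\ge1$ may depend on $n$. We write $k=\infty$ for arbitrary real payoffs.

**Definition 5** *The function $iwd$ returns 1 if the game is solvable. The search problem $sol$ asks for the solution of a game promised to have exactly one. Let*
$$L(n,k)=\begin{cases}n^2\min\{\log(k+1),\log n\}&\text{in the pure version,}\\ n^2\min\{\log(k+1),n\}&\text{in the mixed version.}\end{cases}$$

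For the upper bound we use a standard form of Warren's (1968) theorem (Matoušek, 2002, Theorem 6.2.1). If $M\ge\nu\ge2$, then $M$ real polynomials of degree at most $\delta$ in $\nu$ variables realize at most $(50\delta M/\nu)^\nu$ sign patterns in $\{-,0,+\}^M$.

**Theorem 4** *In both versions, $D(iwd)$ and $D(sol)$ are $O(L(n,k))$.*

**Proof:** It suffices for the row player to convey which rows are dominated in which subgames. The column player can then try all elimination sequences and announce the answer.

Sending $u_r$ takes $O(n^2\log(k+1))$ bits. In the pure version, it is enough to send the rank of each entry within its column, with equal entries receiving equal ranks. This takes $O(n^2\log n)$ bits. It remains to give an $O(n^3)$-bit message for the mixed version.

Fix a subgame with $\rho+1\ge2$ rows, and a row $s$ in it. Let $\Delta$ be the matrix with entries $u_r(s',j)-u_r(s,j)$, where $s'$ ranges over the other $\rho$ rows and $j$ over the columns of the subgame. Then $s$ is dominated if and only if the cone
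$$\{\lambda\in\mathbb R^\rho:\lambda\ge0,\ \lambda^{\mathsf T}\Delta\ge0\}$$
contains a point with $\lambda^{\mathsf T}\Delta\ne0$. The cone is pointed, so such a point can be taken on an extreme ray. Every extreme ray is orthogonal to $\rho-1$ linearly independent columns of $(\mathrm{Id}\mid\Delta)$.

It follows that $s$ is dominated if and only if, for some list $J$ of $\rho-1$ columns of $(\mathrm{Id}\mid\Delta)$ and some choice of sign, $\pm\det(J,v)$ is nonnegative for all columns $v$ of $(\mathrm{Id}\mid\Delta)$ and positive for some column of $\Delta$. Up to a sign determined by the indices, each such determinant is 0, 1, or a minor of $\Delta$.

Over all rows and subgames, these minors are at most $n4^n$ polynomials of degree at most $n$ in the $n^2$ entries of $u_r$. They have at most $(50\cdot4^n)^{n^2}$ sign patterns, so the row player can name hers with $O(n^3)$ bits. ∎

For the lower bound, we first show that elimination can carry out a general kind of search.

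**Definition 6** *A* selection problem *has a public set $V$ of* tokens, *partitioned into nonempty* classes, *with one distinguished class $I$. Each player privately holds two nonempty lists of vectors in $\{0,\dots,K\}^V$, her* tests *and her* helpers. *The lengths of the lists are public.*

*A* selection *$Z$ consists of one token from each class. It is* feasible *if each test of each player is, on the coordinates in $Z$, at most some convex combination of that player's helpers. In the pure version, each test must be at most a single helper on those coordinates.*

We associate a game with a selection problem. Its rows are a *goal*, a *lock*, a *spare*, one row per token, and one row for each of the row player's tests and helpers. Its columns are a *goal* $c_i$ for each $i\in I$, one *gate* per class, one column per token, and one column for each of the column player's tests and helpers.

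Every column other than the goals occurs in at least two identical copies. We may pad the game with more copies of these columns and of the spare row.

The row player's payoffs are:

| row, against column | goal | gate | token $v$ | test | helper |
|---|---|---|---|---|---|
| goal | 1 | 2 | 0 | 0 | 0 |
| lock | 0 | 0 | 0 | 1 | 0 |
| test $t$ | 0 | 0 | $t(v)$ | 0 | 0 |
| helper $h$ | 0 | 1 | $h(v)$ | 0 | 0 |
| spare or token | 0 | 0 | 0 | 0 | 0 |

The column player's payoffs are:

| column, against row | goal | spare | token $v$ | lock or test | helper |
|---|---|---|---|---|---|
| goal $c_i$ | 1 | 2 | $[v\notin I\setminus\{i\}]$ | 0 | 0 |
| gate of class $W$ | 1 | 2 | $[v\notin W]$ | 1 | 0 |
| test $t$ | 1 | 0 | $1+t(v)$ | 0 | 0 |
| helper $h$ | 1 | 1 | $1+h(v)$ | 0 | 0 |
| token $v'$ | 0 | 0 | $(K+2)[v=v']$ | 0 | 0 |

Each player can compute her payoffs from her own lists. Informally, deleting tokens makes tests easier to delete. However, the gates can be deleted only after the tests, and only if a token from every class has been kept.

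**Lemma 3** *In either version, the solutions of this game are exactly the outcomes $(\mathrm{goal},c_i)$ such that some feasible selection contains $i$.*

**Proof:** Let $Z$ be feasible and contain $i\in I$. Eliminate in the following order.

1. Delete the token rows outside $Z$ using the goal row. The token columns outside $Z$ now always earn 0, so delete them using $c_i$.
2. Delete every test using the helpers given by feasibility. The dominance is strict against the gates for the row player, and against the spare for the column player.
3. The lock now always earns 0, so delete it using the goal row.
4. Column $c_i$ now covers every gate and every other goal column. It is strictly better than the gate of $W$ against the token row in $Z\cap W$, and strictly better than the other goals against token row $i$. Delete these columns.
5. Delete the remaining token rows and then the remaining token columns, as in step 1. Delete the helper columns using $c_i$, which is strictly better against the spare. Finally, delete the helper and spare rows using the goal row.

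Conversely, consider a sequence that solves the game. By Lemma 1(c), the final column has no identical copy, so it is some $c_i$. By Lemma 1(b), the final row is the goal. Consider the stage just before the first deletion of any gate, and let $Z'$ be the set of tokens whose rows remain.

*The set $Z'$ meets every class and contains $i$.* The gate of $W$ earns less than $c_i$ only against token rows of $W$. The gate of $I$ earns less than $c_i$ only against token row $i$. By Lemma 1(c), no gate covers $c_i$, which proves the assertion.

*The lock and all test rows are gone.* Suppose that one of them remains, and let the gate about to be deleted belong to class $W$. Its dominator must earn 1 against that row, so it uses only gates. For each class $W'\ne W$, take a token row in $Z'\cap W'$. Against this row the gate of $W$ earns 1, no gate earns more, and the gate of $W'$ earns 0. Thus the dominator uses only copies of the gate of $W$, which is impossible.

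We now apply Lemma 1(d) three times.

- The lock is the unique best response to every test column. The lock is gone, so all test columns are gone.
- The goal row is the unique best response to a gate, so it remains.
- The best responses to token row $v$ are the copies of token column $v$, so these remain for all $v\in Z'$.

By Lemma 1(a), each test row is covered by a mixture of remaining rows. The remaining rows that are not helpers earn 0 against token columns. Replacing them by any helper gives a combination of helpers that is at least the test on $Z'$.

Each test column is likewise covered by a mixture of remaining columns. This mixture must earn 1 against the goal row, so it uses no token column. Goals and gates earn at most 1 against token rows, so we may replace them by any helper. Again we obtain a combination of helpers that is at least the test on $Z'$.

In the pure version, these covers are single strategies, so the resulting combinations are single helpers. Hence every selection within $Z'$ is feasible, including one that contains $i$. ∎

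**Theorem 5** *In both versions, $N^0(iwd)$, $R(iwd)$ and $R(sol)$ are $\Omega(L(n,k))$.*

**Proof:** If $k<6$, this follows from Theorem 2 and Lemma 1(b). Otherwise, put $m=\lfloor n/30\rfloor$. We will write $b$-bit numbers with $d$ digits in base $B$, where
$$\begin{array}{llll}
\text{pure version:}& b=\lfloor\log\min\{k-2,m\}\rfloor,& d=1,& B=2^b;\\
\text{mixed version:}& b=\min\{m,\lfloor\tfrac12\log(k-2)\rfloor\},& d=b,& B=2.
\end{array}$$
In both cases,
$$B^d=2^b,\qquad d\le b\le m,\qquad dB\le2m,\qquad K:=d2^b\le k-2,$$
and $m^2b=\Theta(L(n,k))$.

We reduce from $\mathit{Int}_{m^2b}$, viewing its inputs as $m\times m$ matrices $x,y$ of $b$-bit integers. A selection will name an entry, a bit position, and the digits of both players' numbers in that entry. The classes are:

- the distinguished class $I=\{1,\dots,m\}$;
- two classes $\{j^+:1\le j\le m\}$ and $\{j^-:1\le j\le m\}$;
- a class of bit positions $\pi\in\{0,\dots,b-1\}$;
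- for each player and each $s\in\{0,\dots,d-1\}$, a digit class $\{(s,\beta):0\le\beta<B\}$;
- a singleton class $\{\star\}$.

The row player has the following tests and helpers, all of which are 0 on the column player's digit classes.

| | $i'\in I$ | $j^+$ | $j^-$ | $\pi$ | own digit $(s',\beta')$ | $\star$ |
|---|---|---|---|---|---|---|
| test $t_i$ | $[i=i']$ | $x_{ij}$ | $2^b-1-x_{ij}$ | 1 | 1 | 0 |
| test $t_\star$ | 0 | 1 | 1 | 0 | 0 | 1 |
| helper $h_{s,\beta}$ | 1 | $d\beta B^s$ | $d(B-1-\beta)B^s$ | $d\cdot\mathrm{bit}_\pi(\beta B^s)$ | $d\,[(s,\beta)=(s',\beta')]$ | 0 |
| helper $e_{j'}$ | 0 | $[j=j']$ | $[j=j']$ | 0 | 0 | 1 |
| helper $h_0$ | 0 | $2^b$ | $2^b$ | 1 | 1 | 0 |

Here $i$ and $j'$ range over $1,\dots,m$, and $(s,\beta)$ over her digit tokens. The column player's lists are defined in the same way from $y$ and her own digit classes.

We claim that some feasible selection contains $i$ if and only if, for some $j$, the numbers $x_{ij}$ and $y_{ij}$ have a common 1 bit.

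Suppose that a selection containing $i$ is feasible, and let $j^+$ and $\pi$ be among its tokens. Consider the combination of helpers used for $t_\star$. Coordinate $\star$ forces it to use only the helpers $e_{j'}$, and coordinate $j^+$ then forces it to equal $e_j$. Consequently $j^-$ is selected, for the same $j$.

Next consider the row player's combination for $t_i$. Coordinate $i$ forces it to use only the helpers $h_{s,\beta}$. Each of her $d$ selected digits $(s,\beta_s)$ forces weight at least $1/d$ on $h_{s,\beta_s}$. So the combination is exactly the average of these $d$ helpers. Put $z=\sum_s\beta_sB^s$. Coordinates $j^+$ and $j^-$ give
$$z\ge x_{ij}\qquad\text{and}\qquad 2^b-1-z\ge2^b-1-x_{ij},$$
so $z=x_{ij}$. The summands of $z$ occupy disjoint bit positions, so coordinate $\pi$ gives $\mathrm{bit}_\pi(x_{ij})=1$. The same argument for the column player gives $\mathrm{bit}_\pi(y_{ij})=1$.

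Conversely, suppose that both numbers have a 1 in position $\pi$. Select $i$, $j^+$, $j^-$, $\pi$, $\star$, and the digits of $x_{ij}$ and $y_{ij}$. Each player uses the average just described for $t_i$, the helper $e_j$ for $t_\star$, and $h_0$ for all other tests. When $d=1$, each of these is a single helper. This proves the claim.

There are at most $8m+1$ tokens and $2m+5$ classes. Each player has $m+1$ tests and at most $3m+1$ helpers. The associated game therefore has at most $12m+6$ rows and $29m+16$ columns, and can be padded to $n\times n$. Its payoffs are at most $K+2\le k$.

By Lemma 3 and the claim, the game is solvable exactly when $\mathit{Int}_{m^2b}(x,y)=1$. Theorem 1 now gives both bounds for $iwd$.

Finally, if $x$ and $y$ have exactly one common 1, then the game has exactly one solution $(\mathrm{goal},c_i)$, and the common 1 lies in row $i$ of the matrices. Run a protocol for $sol$. If it outputs some $(\mathrm{goal},c_i)$, the row player sends $x_{i1},\dots,x_{im}$ and the column player reports whether that row contains a common 1. Otherwise, they answer 0. This computes $\mathit{Int}_{m^2b}$ on the support of $\mu$ with error at most $1/3$. Hence $R(sol)+mb+1=\Omega(m^2b)$, and so $R(sol)=\Omega(m^2b)$. ∎

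For learning, this means that reaching the solution takes $\Omega(n^3/\log n)$ rounds in the worst case when mixed strategies may dominate. This holds even if the payoffs are $O(n)$-bit integers and every successful elimination order ends at the same outcome. In the pure version, the bound is $\Omega(n^2)$ rounds. Both bounds are tight, because the row player can spell out the message of Theorem 4 with her actions.

## 5. Extensive form games

Ties also raise the complexity of games given as trees. The tree has at most $n$ nodes. It is public, as is the player who moves at each node, while each player's payoffs at the leaves are private. Our bounds refer to the worst tree.

### 5.1. Backwards induction

A *backwards induction solution* chooses at every node an action that is optimal for the mover, given the choices below it. With ties, there may be many such solutions.

**Definition 7** *The function $bi$ returns 1 if player 1 takes her leftmost action at the root in some backwards induction solution.*

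**Theorem 6** *$D(bi)$ is $O(n\log n)$.*

**Proof:** Player 1 sends her ranking of the leaves, including ties, and player 2 announces the answer. ∎

**Theorem 7** *$N^0(bi)$ is $\Omega(n\log n)$.*

**Proof:** Call a leaf *possible* at a node if some solution of the subtree at that node reaches it. A leaf that is possible at one child is possible at the parent exactly when every other child has a possible leaf that is no better for the mover.

Given $x,y\in\{1,\dots,m\}^m$, build a tree from the bottom up as follows. For each $i$, player 2 chooses between leaves with payoffs $(x_i,y_i)$ and $(0,y_i)$. Player 1 chooses among these $m$ nodes, and all $2m$ leaves are possible at her node. At a node $v_0$, player 1 chooses between that node and a leaf $(1,0)$. The possible leaves at $v_0$ are $(1,0)$ and the leaves $(x_i,y_i)$.

For $t=1,\dots,m+1$, add two nodes. At $w_t$, player 2 chooses between $v_{t-1}$ and a leaf $(m+1,t)$. At $v_t$, player 1 chooses between a leaf $f_t$ with payoffs $(t-1,m+1)$, on the left, and $w_t$. The root is $v_{m+1}$, and there are $7m+7$ nodes. We claim that $f_{m+1}$ is possible at the root if and only if $x_i<y_i$ for some $i$.

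If $x_i<y_i$, put $t=x_i+1$. The leaf $(x_i,y_i)$ stays possible up to $w_t$, so $f_t$ is possible at $v_t$. Whenever $f_s$ is possible at $v_s$ with $s\le m$, it is possible at $w_{s+1}$, which makes $f_{s+1}$ possible at $v_{s+1}$. So $f_{m+1}$ is possible at the root.

Conversely, take the least $t$ such that $f_t$ is possible at $v_t$. Some leaf possible at $w_t$ gives player 1 at most $t-1$. Like every leaf possible at $w_t$, it gives player 2 at least $t$. It is thus neither $(1,0)$ nor a leaf $(m+1,s)$, and by minimality it is not an earlier $f_s$. So it is some $(x_i,y_i)$, with $x_i<t\le y_i$.

The inputs $(x,x)$ therefore all have value 0. For $x\ne x'$, at least one of $(x,x')$ and $(x',x)$ has value 1. This is a fooling set of size $m^m$, so $N^0(bi)\ge m\log m$. ∎

## 6. Conclusions and future research

We determined the deterministic and randomized communication complexity of iterated weak dominance, up to constant factors, for every payoff size and with no assumption on the elimination order. It is $\Theta(n^2)$ for payoffs 0 and 1. For arbitrary payoffs, it is $\Theta(n^2\log n)$ with pure dominating strategies and $\Theta(n^3)$ with mixed ones. We also showed that the quadratic lower bound for pure Nash equilibrium, and the nearly quadratic one for approximate equilibrium, persist in solvable games. For backwards induction, ties raise the deterministic complexity to $\Theta(n\log n)$.

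Several questions remain. Our hard games rely on the elimination order mattering, as they must in view of the $O(n\log n)$ protocol of Conitzer and Sandholm. Is there a measure of order dependence that interpolates between their bound and ours? What is the complexity of iterated weak dominance with three or more players? Finally, Theorem 7 does not cover randomized protocols, and we leave that case open.

## References

Babichenko, Y., Dobzinski, S., & Nisan, N. (2019). The communication complexity of local search. *STOC*. arXiv:1804.02676.

Babichenko, Y., & Rubinstein, A. (2017). Communication complexity of approximate Nash equilibria. *STOC*. arXiv:1608.06580.

Babichenko, Y., & Rubinstein, A. (2020). Communication complexity of Nash equilibrium in potential games. *FOCS* (pp. 1439–1445).

Brandt, F., Fischer, F., & Holzer, M. (2010). On iterated dominance, matrix elimination, and matched paths. arXiv:1001.0529.

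Conitzer, V., & Sandholm, T. (2004). Communication complexity as a lower bound for learning in games. *International Conference on Machine Learning*.

Conitzer, V., & Sandholm, T. (2005). Complexity of (iterated) dominance. *ACM Conference on Electronic Commerce*.

Gilboa, I., Kalai, E., & Zemel, E. (1993). The complexity of eliminating dominated strategies. *Mathematics of Operations Research*, *18*, 553–565.

Göös, M., & Rubinstein, A. (2018). Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*. arXiv:1805.06387.

Hart, S., & Mansour, Y. (2010). How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, *69*, 107–126.

Kalyanasundaram, B., & Schnitger, G. (1992). The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, *5*, 545–557.

Kushilevitz, E., & Nisan, N. (1997). *Communication complexity*. Cambridge University Press.

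Matoušek, J. (2002). *Lectures on discrete geometry*. Springer.

Razborov, A. A. (1992). On the distributional complexity of disjointness. *Theoretical Computer Science*, *106*, 385–390.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, *133*, 167–178.

Wu, J., Xu, H., & Yao, F. (2022). Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. *Conference on Learning Theory*. arXiv:2111.05486.
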